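# Limits of Distributed Rounding for the Max-Cut Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a network can round the max-cut semidefinite program once every node holds its exact solution. The question arises in the distributed solver of Heusdens and Zhang, where no node knows all the weights and the cut is read off the leading eigenvector. We consider connected graphs with $n$ nodes, nonnegative weights and a unique semidefinite solution. Suppose that $k$ candidate cuts are chosen deterministically from the solution alone and the best one is kept. The optimal worst-case approximation ratio is then $2\pi/n+O(n^{-2})$ for $k=1$. It has order $(\ln n/n)^{1/(2^k-1)}/\sqrt{\ln n}$ for every fixed $k\ge2$, and order $\sqrt{k/\ln n}$ when $k$ lies between a constant multiple of $\ln\ln n$ and $\ln n$. Suppose next that the nodes may form the candidates using their own weights, private but no shared randomness, and $T$ rounds of communication. A ratio above $1/2+\varepsilon$ then requires $k+T=\Omega_\varepsilon(\ln n)$, which is the optimal order for small fixed $\varepsilon$. The eigenvector rule itself has worst-case ratio zero on weighted graphs with four nodes.

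## I. Introduction

Semidefinite relaxation is a standard way to approach hard discrete problems in signal processing and combinatorial optimisation. It has two stages: a convex program is solved, and its solution is rounded. When the data are spread over a network, both stages have to be distributed.

Heusdens and Zhang [1] address the first stage with a generalised primal-dual method of multipliers (GPDMM) for cone constraints. Their main application is the maximum cut (max-cut) problem. Each node starts with the weights of its own edges and computes a copy of the semidefinite solution $X^*$. They observe that the usual second stage, which draws several random cuts [2] and keeps the best, needs weights that no single node has. They therefore take the signs of the leading eigenvector of $X^*$, a familiar heuristic [3], and find that it loses about one percent on average in their experiments. This raises the question of what worst-case guarantee this rule, or any replacement for it, can have.

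Several lines of work are close to this question. Rounding without access to the objective is called *oblivious* and was studied, with randomisation allowed, in [4]. A random hyperplane is oblivious and has expected ratio at least $\alpha\approx0.878$ [2], which matches the integrality ratio [5]. However, all nodes must use the same hyperplane, and the derandomisation in [6] reads the weights. Plevrakis, Ragavan and Weinberg [7] show that a deterministic algorithm needs $\Theta(\ln n)$ cut evaluations, even adaptive ones, for a constant ratio below $1/2$. Lower bounds on the number of communication rounds for max-cut are given in [8], [9]. The algorithms in [7]–[9] are not given $X^*$, so those lower bounds do not apply here. Indeed, $X^*$ carries global information, and on a connected bipartite graph it reveals the optimal cut.

### A. Main contribution

We prove impossibility results that hold although every node knows $X^*$, together with matching guarantees. Let $\rho(n,k)$ be the best worst-case ratio of $k$ candidate cuts chosen deterministically from $X^*$ alone. The cuts are arbitrary and need not come from hyperplanes. For large $n$ we obtain the following.

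| Number of candidates | $\rho(n,k)$ | Result |
|---|---|---|
| $k=1$ | $2\pi/n+O(n^{-2})$ | Proposition 1 |
| fixed $k\ge2$ | $\Theta_k\big((\ln n/n)^{1/(2^k-1)}/\sqrt{\ln n}\big)$ | Proposition 2 |
| $17\ln\ln n\le k\le\ln n$ | $\Theta\big(\sqrt{k/\ln n}\big)$ | Proposition 3 |

We then allow local weights, private randomness and $T$ communication rounds. Proposition 4 shows that if $k+T=o(\ln n)$, the worst-case ratio is at most $1/2+o(1)$. Independent coin flips already give $1/2$ without solving the semidefinite program at all.

### B. Organisation of the paper

Section II collects notation and known tools, and Section III defines the two rounding models. Section IV constructs graphs that share a prescribed solution. Section V treats rounding from $X^*$ alone, and Section VI adds local information. Section VII examines the eigenvector heuristic, and Section VIII concludes.

## II. Preliminaries

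### A. Notations

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. Weights satisfy $w_{ij}=w_{ji}\ge0$ and $w_{ii}=0$. The edges, which are also the communication links, are the pairs of positive weight. A graph is *unweighted* if all its edges have weight one. For $x\in\{-1,1\}^n$ we write
$$|w|=\sum_{i<j}w_{ij},\qquad \operatorname{cut}_w(x)=\tfrac12\sum_{i<j}w_{ij}(1-x_ix_j),\qquad \operatorname{mc}(w)=\max_x\operatorname{cut}_w(x).$$
The unit sphere of $\mathbb R^{m+1}$ is $\mathbb S^m$. A $\delta$-net of $\mathbb S^m$ is a subset that has a point within Euclidean distance $\delta$ of every point of the sphere. The Frobenius norm is $\|\cdot\|_{\rm F}$.

### B. Geometric and probabilistic tools

Besides Hoeffding's inequality and Gaussian tail bounds, we use the following facts.

**(F1)** *Plank theorem* [10], [11, Theorem 1.3]. For unit vectors $v_1,\dots,v_n\in\mathbb R^r$ there is a unit vector $z$ with $|\langle z,v_i\rangle|\ge\sin(\pi/2n)$ for all $i$.

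**(F2)** *Borsuk–Ulam theorem* [12, Section 2.1]. Every continuous $\varphi:\mathbb S^m\to\mathbb R^m$ satisfies $\varphi(\theta)=\varphi(-\theta)$ for some $\theta$. If $m+1$ closed sets cover $\mathbb S^m$, one of them contains an antipodal pair.

**(F3)** *Volume bounds.* For $0<\delta\le1$, the sphere $\mathbb S^m$ has a $\delta$-net with at most $(3/\delta)^{m+1}$ points. For fixed $m$, $O_m(\delta^{-m})$ points suffice.

**(F4)** *Newton's theorem* [13, Theorem 9.7]. Let $m\ge3$, let $p\in\mathbb R^m\setminus\{0\}$, and let $y$ be uniform on the sphere of radius $t\ge0$ about the origin. Then $\mathbb E\|p+y\|^{2-m}=\max(\|p\|,t)^{2-m}$.

**(F5)** *Large girth* [14]. For $d,g\ge3$ there is a $d$-regular graph of girth at least $g$ with at most $4d^g$ vertices. Its bipartite double cover is $d$-regular and has girth at least $g$ and at most $8d^g$ vertices.

**(F6)** *Orthogonal decomposition* [15, Section 8.3]. A square-integrable function $\xi$ of finitely many independent variables can be written as $\xi=\sum_S\xi_S$, where $S$ runs over the sets of variables and $\xi_\emptyset=\mathbb E\xi$. We have $\xi_S=0$ if $S$ contains a variable on which $\xi$ does not depend. For any two such functions, $\mathbb E\,\xi_S\xi'_{S'}=0$ when $S\ne S'$.

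## III. Problem Setting

Up to scaling, the relaxation solved in [1] is
$$
\begin{array}{ll}\text{maximise}&\frac12\sum_{i<j}w_{ij}(1-X_{ij})\\[1mm] \text{subject to}&X\succeq0,\quad(\forall i\in\mathcal V)\ X_{ii}=1.\end{array}\tag{1}
$$
Its feasible points are the Gram matrices of unit vectors $v_1,\dots,v_n$. Its value satisfies $|w|/2\le\operatorname{mc}(w)\le\operatorname{sdp}(w)\le|w|$.

We call $w$ *admissible* if the graph is connected and (1) has exactly one solution $X^*$. All our hard instances are admissible, so they do not depend on which exact solver is used.

**Definition 1 (Rule).** A *$k$-rule* is a map from feasible matrices to lists $x^1,\dots,x^k\in\{-1,1\}^n$. We set
$$\rho(n,k)=\sup_{k\text{-rules}}\ \inf_{w\text{ admissible}}\ \frac{\max_t\operatorname{cut}_w(x^t)}{\operatorname{mc}(w)},$$
where the rule is applied to the solution $X^*$ for $w$.

The eigenvector heuristic, with any fixed way of breaking ties, is a $1$-rule. Selecting the best of $k>1$ candidates takes $k$ network-wide sums. We identify a list with the colouring $i\mapsto(x^1_i,\dots,x^k_i)$, which has $2^k$ colours. No candidate separates two nodes of the same colour.

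**Definition 2 (Scheme).** In a *$(k,T)$-scheme*, node $i$ starts with its index, the matrix $X^*$, its weights $(w_{ij})_{j\in\mathcal V}$ and a private random seed. The seeds are independent and identically distributed. Node $i$ outputs $x_i^1,\dots,x_i^k$ as a measurable function of the initial data of the nodes within distance $T$ of $i$. The value of the scheme is $\mathbb E\max_t\operatorname{cut}_w(x^t)$.

This covers $T$ synchronous rounds with messages of any size. In both models computation is unlimited, and all candidates are fixed before they are evaluated. Only $X^*$ is passed on from the solver, and not its auxiliary variables.

## IV. Graphs with a Prescribed Solution

Let node $i$ carry a unit vector $v_i\in\mathbb R^r$, and let $X$ be the Gram matrix. A *relation* is a vector $a\in\mathbb R_+^n$ with $\sum_ia_iv_i=0$. It defines weights $w^a_{ij}=a_ia_j$ for $i\ne j$. The *frame* of $\mathbb R^r$ consists of the signed standard basis vectors $\pm e_s$ and the vectors $f_{st}=-(3e_s+4e_t)/5$ for $s<t$. It has $r(r+3)/2$ elements.

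Part (a) of the next lemma is complementary slackness. Linear equations are encoded in a dual kernel in a similar way in [16].

**Lemma 1.** *(a) If $w=\sum_{a\in\mathcal A}w^a$ for a finite family $\mathcal A$ of relations, the solutions of (1) are the feasible $Y$ with $Ya=0$ for all $a\in\mathcal A$.*

*(b) If the $v_i$ include the frame, some sum $w^0$ of this form is admissible with solution $X$.*

*Proof.* For feasible $Y$ we have
$$2\sum_{i<j}w_{ij}Y_{ij}=\sum_{a\in\mathcal A}\big(a^TYa-\|a\|^2\big)\ge-\sum_{a\in\mathcal A}\|a\|^2.$$
Equality holds exactly when $Ya=0$ for all $a\in\mathcal A$. Since $X$ attains equality, (a) follows.

For (b), designate one node for each vector $\pm e_s$. Take the relations $e_s+(-e_s)=0$ and, for each other node $i$, the relation
$$v_i+\sum_s|v_{is}|\,\big(-\operatorname{sign}(v_{is})e_s\big)=0.$$
Suppose that unit vectors $\tilde v_i$ satisfy the same relations, and let $u_s$ be the one at the node of $e_s$. Then $\tilde v_i=\sum_sv_{is}u_s$ for all $i$. The node of $f_{st}$ gives $\|3u_s+4u_t\|=5$, so the $u_s$ are orthonormal. Hence the $\tilde v_i$ have Gram matrix $X$.

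Every node is adjacent to a designated node, and $e_s$ is adjacent to $-e_s$ and to every other $e_t$. The graph is therefore connected. ∎

By (a), an admissible sum of this form stays admissible, with the same solution, when we scale it or add further terms $w^a$. We can thus fix $X^*$, observe the output of a rule, and choose the dominant weights afterwards.

**Lemma 2.** *Suppose that $v_1,\dots,v_n$ include the frame and that their convex hull contains the ball of radius $\kappa>0$ about the origin. Suppose also that every colouring with $2^k$ colours has a nonempty monochromatic set $S$ of even size with $\|\sum_{i\in S}v_i\|\le\varepsilon|S|$. Then $\rho(n,k)\le4\varepsilon/\kappa$.*

*Proof.* We may assume that $\beta=\varepsilon/\kappa\le1$. Apply a rule to $X$, take $S$ for the resulting colouring, and let $s=|S|$. By the assumption on the convex hull,
$$-\sum_{i\in S}v_i=\sum_ib_iv_i\quad\text{for some } b\ge0 \text{ with } \sum_ib_i\le\beta s.$$
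Thus $a=\mathbf 1_S+b$ is a relation.

Each candidate has all of $S$ on one side. Let $y\le\beta s$ be the sum of the $a_i$ over the other side. The value of the candidate for $w^a$ is at most
$$y(s+\beta s-y)=\beta s^2-(s-y)(\beta s-y)\le\beta s^2.\tag{2}$$
Splitting $S$ into halves shows that $\operatorname{mc}(w^a)\ge s^2/4$. Now take $w=w^a+\eta w^0$, with $w^0$ from Lemma 1, and let $\eta\downarrow0$. ∎

The guarantees in the opposite direction rest on the optimality conditions of (1).

**Lemma 3.** *Let the Gram matrix of $v_1,\dots,v_n$ solve (1). There are $\mu_i\ge0$ such that*
$$(\forall i\in\mathcal V)\ \ \sum_jw_{ij}v_j=-\mu_iv_i,\qquad\sum_i\mu_i=4\operatorname{sdp}(w)-2|w|.\tag{3}$$
*Moreover, let $\chi$ be a colouring, and let $h_c$ be a vector for each colour $c$. Suppose that*
$$(\forall i)\ \langle h_{\chi(i)},v_i\rangle\ge\gamma>0,\qquad(\forall c)(\forall i)\ |\langle h_c,v_i\rangle|\le1.\tag{4}$$
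*Then the edges whose ends have different colours have total weight $B\ge\gamma|w|/2$.*

*Proof.* The vector $v_i$ minimises $\langle v,\sum_jw_{ij}v_j\rangle$ over unit vectors $v$, which gives the first identity. Taking its inner product with $v_i$ and summing over $i$ gives the second. Using $h_{\chi(i)}$ instead of $v_i$ gives
$$0\ge\sum_{i<j}w_{ij}\big(\langle h_{\chi(i)},v_j\rangle+\langle h_{\chi(j)},v_i\rangle\big)\ge2\gamma(|w|-B)-2B.$$
The claim follows because $\gamma\le1$. ∎

## V. Rounding from the Solution Alone

When constructing a rule, we fix for each feasible matrix one family of unit vectors $v_i$ having that Gram matrix. All further choices depend only on these vectors.

### A. One candidate

**Proposition 1.** *We have $\rho(n,1)=2\pi/n+O(n^{-2})$.*

*Proof.* For the upper bound, let $n$ be large and let $N$ be the odd number in $\{n-6,n-5\}$. Take the vertices of a regular $N$-gon on the unit circle and the five frame vectors, repeating one vector if necessary. The pairs of polygon vertices at angle $\pi-\pi/N$ form a cycle of odd length $N$. Every colouring with two colours therefore makes one such pair monochromatic, and the sum of that pair has norm $2\sin(\pi/2N)$. The polygon contains the disc of radius $\cos(\pi/N)$, so Lemma 2 gives
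$$\rho(n,1)\le\frac{4\sin(\pi/2N)}{\cos(\pi/N)}=\frac{2\pi}n+O(n^{-2}).$$

For the lower bound, take $z$ from (F1) and output $x_i=\operatorname{sign}\langle z,v_i\rangle$. Put
$$p_i=|\langle z,v_i\rangle|,\qquad\psi_{ij}=1-(1-p_i)(1-p_j),\qquad\eta=1-\big(1-\sin(\pi/2n)\big)^2,$$
so that $\eta\le\psi_{ij}\le1$. Take the inner product of the first identity in (3) with $x_i(1-p_i/2)z$ and sum over $i$. This gives
$$\sum_{i<j}w_{ij}x_ix_j\psi_{ij}=-\tfrac12\sum_i\mu_i\psi_{ii}.$$
The left side is at least $\eta(|w|-\operatorname{cut}_w(x))-\operatorname{cut}_w(x)$. By (3), the right side is at most $-\eta(2\operatorname{sdp}(w)-|w|)$. Therefore
$$\operatorname{cut}_w(x)\ge\frac{2\eta}{1+\eta}\operatorname{sdp}(w).$$
Since $\eta=\pi/n+O(n^{-2})$, the two bounds agree. ∎

### B. A fixed number of candidates

For $k\ge2$ we need an analogue of (F1) for maps into $\mathbb R^m$. A Gaussian matrix keeps all the images at distance of order $n^{-1/m}$ from the origin, which falls short by a logarithmic factor. We recover this factor by moving the matrix to the minimum of a Coulomb energy. The averaging step is modelled on Lieb's argument for the separation of charges in a Coulomb gas; see [17].

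**Lemma 4.** *For every $m\ge3$ there is a constant $C_m$ with the following property. For any $n\ge2$ unit vectors $v_i\in\mathbb R^r$ there is $L\in\mathbb R^{m\times r}$ such that*
$$(\forall i)\qquad\tfrac12(\ln n/n)^{1/m}\le\|Lv_i\|\le C_m\sqrt{\ln n}.$$

*Proof.* Let $L_0$ have independent standard Gaussian entries. The number $a_m=\mathbb E\|L_0v_i\|^{2-m}$ is finite and depends only on $m$. With probability at least $2/3$ we have $\sum_i\|L_0v_i\|^{2-m}\le3a_mn$. With probability at least $1/2$, all entries of all the vectors $L_0v_i$ have modulus at most $\sqrt{2\ln(4mn)}$. Fix $L_0$ with both properties.

Put $t=(\ln n/n)^{1/m}$ and define
$$\Phi(L)=\|L-L_0\|_{\rm F}^2+t^m\sum_j\|Lv_j\|^{2-m},$$
with value $+\infty$ if some $Lv_j=0$. This function is lower semicontinuous and coercive, so it has a minimiser $L$. Since $\|L-L_0\|_{\rm F}^2\le\Phi(L_0)\le3a_m\ln n$, the upper bound holds.

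Fix $i$, let $y$ be uniform on the sphere of radius $t$ in $\mathbb R^m$, and replace $L$ by $L+yv_i^T$. The quadratic term increases by $t^2$ in expectation. The vector $Lv_j$ becomes $Lv_j+\langle v_i,v_j\rangle y$. By (F4), no term of the sum increases in expectation, and the $i$th term has expectation at most $t^{2-m}$. Minimality gives
$$0\le t^2+t^m\big(t^{2-m}-\|Lv_i\|^{2-m}\big).$$
Hence $\|Lv_i\|\ge2^{-1/(m-2)}t\ge t/2$. ∎

**Proposition 2.** *Fix $k\ge2$ and let $m=2^k-1$. As $n\to\infty$,*
$$\rho(n,k)=\Theta_k\!\left(\frac1{\sqrt{\ln n}}\Big(\frac{\ln n}{n}\Big)^{1/m}\right).$$

*Proof.* Put $q=m+1=2^k$. For the lower bound, take $L$ from Lemma 4. Let $z_1,\dots,z_q$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^m$. Its inradius is $1/m$, so each node $i$ has a colour $\chi(i)$ with $\langle z_{\chi(i)},Lv_i\rangle\ge\|Lv_i\|/m$. Thus (4) holds with
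$$h_c=\frac{L^Tz_c}{C_m\sqrt{\ln n}},\qquad\gamma=\frac{(\ln n/n)^{1/m}}{2mC_m\sqrt{\ln n}}.$$
Identify the colours with the $2^k$ sign patterns. Every edge with differently coloured ends is cut by some candidate. By Lemma 3, the best candidate has value at least $\gamma|w|/(2k)$.

For the upper bound we apply the colouring argument for Borsuk graphs (see [12]) in many orthogonal subspaces at once. Let $D=\lfloor\ln n/(4q)\rfloor$ and $r=qD$. Split $\mathbb R^r$ into $D$ orthogonal blocks of dimension $q$, and take the following vectors:

- a $\delta$-net of the unit sphere of each block, with at most $n/(2D)$ points, where (F3) allows $\delta=O_k((D/n)^{1/m})$;
- a $\frac12$-net of $\mathbb S^{r-1}$ with at most $6^r\le\sqrt n$ points;
- the frame of $\mathbb R^r$.

For large $n$ there are at most $n$ vectors, and we repeat one to reach exactly $n$. Every unit vector has inner product at least $1/2$ with some point of the $\frac12$-net. The convex hull therefore contains the ball of radius $1/2$.

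Consider a colouring with $q$ colours. In each block, the closed $\delta$-neighbourhoods of the colour classes of the net cover $\mathbb S^m$. By (F2), the block has two net points of the same colour whose sum has norm at most $2\delta$. They are distinct since $\delta<1$ for large $n$.

Some $D'\ge D/q$ of these pairs share a colour. Let $S$ be their union. The blocks are orthogonal, so
$$\Big\|\sum_{i\in S}v_i\Big\|\le2\delta\sqrt{D'}\le\delta\sqrt{q/D}\,|S|.$$
Lemma 2 gives $\rho(n,k)\le8\delta\sqrt{q/D}$, which has the stated order. ∎

For example, the optimal ratio has order $n^{-1/3}(\ln n)^{-1/6}$ for two candidates and $n^{-1/7}(\ln n)^{-5/14}$ for three.

### C. A growing number of candidates

**Proposition 3.** *For all $n\ge2$ and $k\ge1$, every $k$-rule has ratio at most $68\sqrt{k/\log_2n}$ on some admissible unweighted graph with $n$ nodes. Conversely, if $16\ln(7\ln4n)\le k\le\ln n$, then*
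$$\rho(n,k)\ge\tfrac1{64}\sqrt{k/\ln2n}.$$

*Proof.* Put $\sigma=\sqrt{\log_2n/(18k)}$. If $\sigma<2$, the first bound exceeds one and a path serves as the graph. Otherwise, let $s\ge\sigma/2$ be the largest even integer not exceeding $\sigma$. Set
$$r=2^ks^2,\qquad Q=2^{3ks^2},\qquad M=\lceil\sqrt n\,\rceil.$$
Then $n\ge Q^6$, and each of $12$, $s^2+s$ and $2^ks$ is at most $Q$.

In $\mathbb R^r$ consider the unit vectors $e_i$, $f_{ij}$ and $g_S=-\frac1s\sum_{i\in S}e_i$, where $S$ runs over the sets of $s^2$ coordinates. Their number is at most
$$3\binom r{s^2}\le3(2^k\mathrm e)^{s^2}\le Q.$$
Divide the $n$ nodes as evenly as possible into stars, one for each of these vectors. In the star of $v$, the leaves carry $v$ and the centre carries $-v$. For each identity
$$3e_i+4e_j+5f_{ij}=0,\qquad\sum_{i\in S}e_i+s\,g_S=0,$$
choose leaves with the indicated multiplicities and join them in a clique. We use disjoint sets of leaves for different cliques, which takes at most $Q^2$ leaves in total. Each star retains at least $n/Q-2-Q^2\ge2Q\sqrt n\ge2^ksM$ unused leaves.

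This base graph is connected and unweighted, and has at most $n+Q^3\le s^3M^2$ edges. Each star edge and each clique has the form $w^a$ for a relation $a$, so Lemma 1(a) applies. In any solution, the leaves of a star share one vector, opposite to that of the centre. The cliques then express the vectors for $f_{ij}$ and $g_S$ in terms of those for the $e_i$, and the unit length of the former forces the latter to be orthonormal. The base graph is therefore admissible.

Apply the rule to its solution. Each $e_i$ has $M$ unused leaves of one colour. This colour is the same for all $i$ in some set $S$ of size $s^2$. Add a clique on these $s^2M$ leaves and on $sM$ unused leaves of $g_S$. Its vectors sum to zero, so the solution and the candidates do not change.

By the calculation in (2), each candidate cuts at most $s^3M^2$ edges of the new clique, and hence at most $2s^3M^2$ edges in all. The maximum cut is at least $s^4M^2/4$. The ratio is thus at most $8/s\le16/\sigma\le68\sqrt{k/\log_2n}$.

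For the converse we combine Gaussian thresholds, as in [18], with the Gilbert–Varshamov code. Let $q=\lceil\mathrm e^{k/8}\rceil\le n$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most $2^k\mathrm e^{-k/8}$ sign patterns. A greedy choice therefore gives $q$ patterns at pairwise distance greater than $k/4$.

Let $g_1,\dots,g_q$ be independent standard Gaussian vectors, and put $\tau=\sqrt k/4$. Integrating the normal density over $[\tau,\tau+1]$ gives $\Pr(\langle g_c,v_i\rangle\ge\tau)\ge\mathrm e^{-\tau^2}/7$. Hence
$$\Pr\Big((\exists i)\ \max_c\langle g_c,v_i\rangle<\tau\Big)\le n\exp(-\mathrm e^{k/16}/7)\le\tfrac14.$$
The probability that some $|\langle g_c,v_i\rangle|$ exceeds $2\sqrt{\ln2n}$ is at most $2qn(2n)^{-2}\le1/2$. Fix vectors for which neither event occurs.

Then (4) holds for some colouring, with $h_c=g_c/(2\sqrt{\ln2n})$ and $\gamma=\frac18\sqrt{k/\ln2n}$. Assign the $q$ patterns to the colours. Every edge with differently coloured ends is cut by at least a quarter of the candidates. By Lemma 3, their average value is at least $\gamma|w|/8$. ∎

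**Remark 1.** A standard sampling argument covers larger $k$. A random hyperplane separates $i$ and $j$ with probability at least $\alpha(1-X_{ij})/2$ [2]. By Hoeffding's inequality and a union bound over the pairs, there are $k$ hyperplanes whose separation frequencies all fall short of this by at most $\sqrt{\ln n/k}$. Their average cut value is at least $(\alpha-2\sqrt{\ln n/k})\operatorname{sdp}(w)$.

Together with Proposition 3, this shows that every fixed ratio in $(0,\alpha)$ takes $\Theta(\ln n)$ candidates. A single cut computed from $X^*$ and $b$ shared random bits has expected ratio at most $\rho(n,2^b)$. For the same ratios, $b=\log_2\ln n+O(1)$ shared bits are therefore necessary and sufficient.

## VI. Rounding with Local Weights and Communication

In the preceding examples, the nodes of the heavy part could improve the cut by looking at their own weights. We now show that local information does not take the ratio beyond $1/2$. The idea is to hide a bipartite graph whose two sides lie near opposite points $\pm\theta$ of a sphere. For a suitable $\theta$, no candidate distinguishes the sides on average. We then use the weak correlation of local rules on trees, a known phenomenon [19] for which we include a short proof.

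**Proposition 4.** *For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that the following holds whenever $k\ge1$, $T\ge0$ and $k+T\le c\ln n$. For every $(k,T)$-scheme on $n$ nodes there are admissible weights $w$ with $\operatorname{rank}X^*=k+1$ and $\operatorname{mc}(w)\ge(1-\varepsilon)|w|$ such that*
$$\mathbb E\max_t\operatorname{cut}_w(x^t)\le\big(\tfrac12+\varepsilon\big)\operatorname{mc}(w).$$

*Proof.* Set $\delta=\varepsilon/12$, $d=\lceil\delta^{-2}\rceil$ and $R=T+1$. Let $H$ consist of $kd$ disjoint copies of the $d$-regular bipartite graph from (F5) with $g=2R+2$. It has $N\le8kd^{2T+5}$ vertices and $e_H=dN/2$ edges. Let $\sigma(y)\in\{-1,1\}$ denote the side of a vertex $y$. All balls of radius $R$ in $H$ induce the same rooted tree.

*1) The common solution.* Let $U$ be a $\delta$-net of $\mathbb S^k$ as in (F3), and put $M=\lceil N^2/\delta\rceil$. We introduce the following nodes.

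- For each $(u,j)\in U\times\{1,\dots,M\}$ there is a *pool node* carrying $u$.
- For each unordered pair of pool nodes, carrying $u$ and $u'$, there is a *helper*. It carries a unit vector $z$ with
$$u+u'+\|u+u'\|\,z=0.\tag{5}$$
- Each pool node and each helper starts its own path of $T+1$ edges, called its *tail*. The vectors alternate in sign along the tail.
- The *core* consists of the far ends of the tails, the frame of $\mathbb R^{k+1}$, and enough further copies of $e_1$ to make $n$ nodes in total.

Without these further copies there are at most $(|U|M)^2(T+2)+2(k+1)^2$ nodes. This is at most $\exp((k+T)/c)$ for some $c>0$ depending only on $\varepsilon$, so the construction fits within $n$ nodes.

Apply Lemma 1(b) to the core and add the tail edges, each of which comes from a relation. Scale the result to total weight $\delta$ and call it $w^0$. These weights are admissible. Their solution is the Gram matrix $X$ of all the vectors, which has rank $k+1$.

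*2) The hidden graph.* Let $\ell$ be an injective labelling of the vertices of $H$ by pool nodes. For each edge $\{y,y'\}$ of $H$, add to $w^0$ the weights of the relation (5) for the pair $\ell(y),\ell(y')$. This puts weight one on the pair and weight $\|u+u'\|$ on each of the two edges to its helper. The resulting weights $w_\ell$ are admissible with solution $X$, whatever $\ell$ is.

The core is at distance greater than $T$ from every pool node. The nodes within distance $T$ of $\ell(y)$ are therefore among the following: the nodes $\ell(y')$ with $y'$ within distance $T$ of $y$ in $H$, the helpers of edges at these $y'$, and the tails of these nodes without their far ends. Their indices and weights are determined by the labels in the ball of radius $R$ about $y$.

Attach an independent block of seeds to each vertex and each edge of $H$. Give it to the corresponding pool node or helper and its tail. For injective $\ell$ this produces the correct law for their seeds. The $t$th output of $\ell(y)$ is then a function $\xi_y^t$ of the labels and seeds in the ball of radius $R$ about $y$. It is the same function of this labelled rooted tree for every $y$. We extend it to all labellings by setting $\xi^t_y=1$ when two labels in the ball coincide.

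*3) The choice of direction.* For $\theta\in\mathbb S^k$, let $\pi_\theta$ be the probability distribution on $U$ proportional to $\max(0,2\delta-\|u-\theta\|)$. It is well defined and continuous in $\theta$. Draw the labels $\ell(y)=(u_y,j_y)$ with $u_y\sim\pi_{\sigma(y)\theta}$ and $j_y$ uniform, all independently.

In the ball about $y$, a vector at depth $i$ has law $\pi_{(-1)^i\sigma(y)\theta}$. Hence there is a continuous map $\varphi:\mathbb S^k\to\mathbb R^k$, not depending on $y$, such that
$$\mathbb E\,\xi_y^t=\varphi_t(\sigma(y)\theta).$$
By (F2) we can fix $\theta$ with $\varphi(\theta)=\varphi(-\theta)$. For every $t$ and every edge $\{y,y'\}$ of $H$ we then have
$$\mathbb E\,\xi_y^t\;\mathbb E\,\xi^t_{y'}\ge0.\tag{6}$$

*4) Correlations.* Consider a tree of maximum degree at most $d$, with a square-integrable random variable $\zeta_y$ at each vertex. Root the tree. For a parent $y$ and a child $y'$ we have $2|\zeta_y\zeta_{y'}|\le d^{-1/2}\zeta_y^2+d^{1/2}\zeta_{y'}^2$. Summing over the edges gives
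$$\sum_{\{y,y'\}}\mathbb E\,\zeta_y\zeta_{y'}\ge-\sqrt d\sum_y\mathbb E\,\zeta_y^2.\tag{7}$$

Decompose $\xi_y^t=\sum_S\xi^t_{y,S}$ by (F6), with one independent variable for each vertex and each edge of $H$. Fix $S\neq\emptyset$, and choose a vertex in $S$ or an end of an edge in $S$. Every $y$ with $\xi^t_{y,S}\ne0$ lies within distance $R$ of that vertex. This ball induces a tree, so (7) applies to $\zeta_y=\xi^t_{y,S}$. Summing over $S\ne\emptyset$ and using (6), we obtain
$$\sum_{\{y,y'\}\text{ edge of }H}\mathbb E\,\xi_y^t\xi_{y'}^t\ge-\sqrt d\sum_y\operatorname{Var}\xi^t_y\ge-\sqrt d\,N\ge-2\delta e_H.$$

Let $Z_t$ be the fraction of the edges of $H$ with $\xi_y^t\ne\xi^t_{y'}$. We have shown that $\mathbb EZ_t\le\frac12+\delta$. Moreover, $Z_t$ is an average of $kd$ independent variables with values in $[0,1]$, one for each copy in $H$. Therefore
$$\mathbb E\max_tZ_t\le\tfrac12+\delta+\Big(\sum_t\operatorname{Var}Z_t\Big)^{1/2}\le\tfrac12+\delta+d^{-1/2}\le\tfrac12+2\delta.$$

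*5) A single instance.* The labelling is injective with probability at least $1-N^2/M\ge1-\delta$. Some injective $\ell$ of positive probability thus satisfies
$$\mathbb E\big(\max_tZ_t\,\big|\,\ell\big)\le\frac{1/2+2\delta}{1-\delta}\le\tfrac12+3\delta.$$
Take $w=w_\ell$. On each edge of $H$ we have $\|u_y+u_{y'}\|\le4\delta$. The weight outside the copy of $H$ is therefore at most $8\delta e_H+\delta\le9\delta e_H$. The scheme has value at most $(\frac12+12\delta)e_H$. Since $H$ is bipartite, $\operatorname{mc}(w)\ge e_H\ge|w|/(1+9\delta)$, which proves both inequalities. ∎

**Remark 2.** The constant $1/2$ is attained by independent coin flips, with $k=1$ and $T=0$. The logarithmic threshold is optimal in each parameter. By Remark 1, $k=O_\varepsilon(\ln n)$ and $T=0$ give ratio $\alpha-\varepsilon$. Alternatively, $O_\varepsilon(\ln n)$ rounds suffice to form clusters of diameter $O_\varepsilon(\ln n)$ such that each edge joins different clusters with probability at most $\varepsilon$ [20], [9]. If each cluster draws its own hyperplane, one candidate has expected ratio at least $(1-\varepsilon)\alpha$.

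## VII. Application to the Eigenvector Heuristic

Proposition 1 already bounds the worst-case ratio of the heuristic in [1] by $(2\pi+o(1))/n$. The following examples show explicitly how it fails. In both, the leading eigenvalue is simple and its eigenvector has no zero entry.

**Example 1.** Let $0<\varepsilon<1$ and $n=4$. Take $w_{12}=1$ and $w_{13}=w_{23}=w_{34}=\varepsilon$, with all other weights zero. By Lemma 1(a), the solution is determined by $v_1+v_2+\varepsilon v_3=0$ and $v_3+v_4=0$. Up to an isometry,
$$v_{1,2}=\big(\varepsilon/2,\ \pm\sqrt{1-\varepsilon^2/4}\big),\qquad v_3=(-1,0),\qquad v_4=(1,0).$$
The vectors of first and of second coordinates are orthogonal in $\mathbb R^4$. They are thus eigenvectors of $X^*$, with eigenvalues $2+\varepsilon^2/2$ and $2-\varepsilon^2/2$. The heuristic separates node 3 from the rest and obtains $3\varepsilon$, whereas $\operatorname{mc}(w)\ge1$. Its worst-case ratio on four nodes is zero.

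**Example 2.** Take the unweighted complete bipartite graph $K_{s,s}$, add a hub adjacent to all its nodes, and attach $p\ge2s-1$ leaves to the hub. Let $a$ and $b$ be the sums of the vectors in the two parts, and let $z$ be the vector of the hub. The sum of $X_{ij}$ over the edges that do not end in a leaf is
$$\tfrac12\big(\|a+b+z\|^2-\|a\|^2-\|b\|^2-1\big)\ge-s^2-\tfrac12.$$
Equality holds exactly when the vectors within each part coincide and $a+b+z=0$. The solution is therefore unique. The hub carries $(-1,0)$, the leaves carry $(1,0)$, and the two parts carry $\big(\frac1{2s},\pm\sqrt{1-1/(4s^2)}\big)$.

As before, the nonzero eigenvalues are $\lambda_1=p+1+\frac1{2s}$ and $\lambda_2=2s-\frac1{2s}<\lambda_1$. The heuristic isolates the hub and cuts $2s+p$ edges, whereas $\operatorname{mc}(w)\ge s^2+s+p$. For $p=\lceil s^{3/2}\rceil$ and $s\to\infty$, the ratio tends to zero although $\lambda_1/n\to1$. A nearly rank-one solution therefore gives no constant-ratio guarantee for the heuristic, even on unweighted graphs.

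## VIII. Conclusions

We have determined how far the rounding stage of [1] can be improved in two models. For deterministic rounding from $X^*$ alone, one cut has optimal ratio asymptotic to $2\pi/n$, and every fixed ratio in $(0,\alpha)$ takes $\Theta(\ln n)$ candidates. With local weights and private randomness, exceeding $1/2$ by a constant takes logarithmically many candidates or rounds. A shared seed of $\log_2\ln n+O(1)$ bits removes both obstacles, so broadcasting a seed while the solver runs is a natural remedy. We have not determined the order of $\rho(n,k)$ for unbounded $k$ below the range of Proposition 3, and our bounds do not cover adaptively chosen candidates.
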